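# Exact Bounds for Packet Replication and Elimination: Output Arrival Curves and the Stability Threshold of Rate-Matched Interleaved Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive networks replicate packets over redundant paths and later eliminate the duplicates. Thomas, Mifdaoui and Le Boudec bounded the traffic that leaves the elimination function. They also showed that an interleaved regulator placed after it can have unbounded delays if it processes enough flows with a common contract. We make both results exact, for any redundant section modeled as an acyclic graph of lossy FIFO elements with known delay intervals. We first obtain the smallest output arrival curve, for general input curves and no minimum packet length. We then consider leaky-bucket flows that the regulator shapes at their source rates, with possibly larger bursts. We give a necessary and sufficient condition for stability, and the exact worst-case delay when it holds. In particular, two flows with arbitrary leaky-bucket contracts suffice for instability. Finally, for two parallel paths and no minimum packet length, we determine which leaky-bucket shaping curves, of any rate, are stable for every number of flows.

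## 1 Introduction

Time-sensitive networks protect critical flows against losses by sending copies of each packet along several paths. A packet-elimination function (PEF) keeps the first copy that arrives. Its output is burstier than the original flow and can be out of order. A natural remedy for the burstiness is the interleaved regulator (IR), which models IEEE TSN asynchronous traffic shaping. However, the usual delay guarantee of the IR requires a FIFO upstream system [4].

Thomas, Mifdaoui and Le Boudec [1] analyzed both effects. Their Theorem 1 gives an arrival curve at the output of the PEF. They prove it optimal among two-segment concave curves when a leaky-bucket flow crosses two parallel paths.

Their Theorem 4 concerns two paths with delay intervals $[d_1,D_1]$ and $[d_2,D_2]$, where $D_1\le D_2$ and the four values are not all equal. An IR that restores a common leaky-bucket contract, with rate $r$ and burst $b$, can have unbounded delays if the number of flows is at least

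$$q_{\min}=\left\lfloor \frac{2r\,|d_2-D_1|^+}{b}+2\right\rfloor+1,\qquad\text{where } |x|^+=\max(0,x).$$

This number is at least three, and it grows with the difference between the paths.

These results leave open the worst-case output of a general redundant section, and the boundary between stable and unstable regulator configurations. We address both questions for acyclic graphs of lossy FIFO elements with known delay intervals. Our contributions are the following.

- We obtain the smallest arrival curve at the output of the PEF, for any such graph and any input curve, when packets have no minimum length (Theorem 1). Its burst can be exponentially smaller than the one given by [1].
- For leaky-bucket flows shaped at their source rates, we prove that the IR is stable if and only if $\mu_1+\mu_2\ge 2R$ (Theorem 2). Here $\mu_1\le\mu_2$ are the two smallest burst margins, measured in time, and $R$ is an explicit parameter of the graph. The worst-case delay is then exactly $D+|R-\mu_1|^+$, where $D$ is the largest path delay.
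- We replace $q_{\min}$ by the optimal value 2 and remove the assumption of a common contract, while keeping all the conclusions of [1, Thm. 4] (Theorem 3).
- For two parallel paths and no minimum packet length, we characterize the leaky-bucket shaping curves that are stable for every number of flows (Theorem 4).

Section 2 illustrates the two gaps on a toy example. Section 3 discusses earlier work, and Section 4 gives the model. Sections 5 and 6 contain the results on arrival curves and on regulators. Section 7 compares several configurations. The formal proofs are in Appendix A.

## 2 Illustration of the Gaps in the Existing Analysis

We borrow the toy example of [1]. A short path has delays in $[0,1]$, a long path has delays in $[6,7]$, and each flow has rate 1 and burst 1.

### 2.1 Burstiness with More than Two Paths

Add a third path with delays in $[20,21]$, and consider the data that leave the PEF during $[0,8)$. The bound of [1] treats the paths either all separately or all together. Both options give 30.

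However, the data carried by the first two paths were emitted during $[-7,8)$, so they amount to at most 16. The data carried by the third path were emitted during $[-21,-12)$, so they amount to at most 10. This grouping gives 26. Theorem 1 shows that the best grouping is always exact.

### 2.2 Instability with Two Flows

Return to the two original paths, for which $q_{\min}=13$. Let a flow emit a *run* of 16 unit packets at times $0,1,\dots,15$. The first eight survive only on the long path, with delay 7. The last eight take the short path, with delay 0. The whole run thus reaches the IR during $[7,15]$.

Let two flows take turns, with a new run starting every 8.5 time units. Both flows respect their contracts, and the runs enter the IR one after the other. The IR needs 15 time units to release a run, so the delay grows by 6.5 per run.

## 3 Related Work

The closest work on the output of a PEF is [1]. Maile *et al.* [9] dimension the elimination algorithm, and the burst that follows a link failure, from the best-case and worst-case path delays. Mohammadpour and Le Boudec [11] bound the reordering and the output traffic of a non-FIFO system from its jitter. These analyses do not give the exact output curve of a general redundant section.

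The IR was introduced by Specht and Samii [5]. Le Boudec [4] gave its input-output equations and proved in general that it does not increase the worst-case delay of a FIFO system whose input contracts it restores. Boyer [6] related the model to the TSN standard. For the length-rate-quotient variant, Jiang [8] bounds the delay when the ratios of source rate to shaping rate sum to at most one. For $q$ identical flows, this requires shaping rates $q$ times the source rates.

Thomas and Le Boudec first showed instability of the IR under nonideal clocks [7], and [1] adapted their trajectory to redundancy. They later proved instability for three flows with a common contract, behind a non-FIFO system designed by the adversary [2]. In [1] and [2], a packet of one flow overtakes a packet of the next flow, so that head-of-line waits accumulate. Our lower bounds use the same idea, with long runs in place of pairs of packets.

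Lübeck *et al.* [3] reproduce the three-flow instability in simulation. Among other remedies, they propose increasing the shaping rate, the shaping burst, or both, and they evaluate these choices by simulation. Theorems 2 and 4 give exact thresholds for such remedies in our model.

## 4 System Model

**Redundant section.** The section is a finite directed acyclic graph, possibly with parallel edges, with a unique source $a$ and a unique sink $n$. A *path* goes from $a$ to $n$.

Each edge $e$ is a network element that can lose packets. It is FIFO for the aggregate of the flows, and it delays each non-lost packet by an amount in $[d_e,D_e]\subset[0,\infty)$. The output ports, which are vertices in [1], are thus edges here.

A vertex has no delay. It merges its inputs in order of arrival, optionally removes duplicates, and copies the resulting sequence onto each outgoing edge. As in [1, Sec. 5.1], simultaneous arrivals from different edges can be ordered arbitrarily. The sink contains a PEF for each flow, so each data unit leaves it at most once.

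For a path $P$, let $d_P$ and $D_P$ be the sums of $d_e$ and of $D_e$ along $P$. Let $d_P(w)$ and $D_P(w)$ be the same sums up to a vertex $w$ of $P$. Put $d=\min_P d_P$ and $D=\max_P D_P$.

**Flows.** A flow is $\alpha$-constrained if it carries at most $\alpha(t)$ data in every interval $[s,s+t)$. Without loss of generality [10, §1.2], $\alpha$ is wide-sense increasing, left-continuous and subadditive, with $\alpha(0)=0$. We take $\alpha$ finite, and $\alpha(0^+)>0$ because flows consist of packets.

The leaky bucket with $r,b>0$ is $\gamma_{r,b}(t)=b+rt$ for $t>0$. A $\gamma_{r,b}$-constrained flow carries at most $b+r(y-x)$ in a closed interval $[x,y]$. In particular, its packets have length at most $b$.

**Regulator.** The IR is placed after $n$. Flow $f$ is $\gamma_{r_f,b_f}$-constrained at $a$ and has shaping curve $\gamma_{\rho_f,\beta_f}$, with $\beta_f\ge b_f$.

Number the packets in the order in which they leave $n$. Packet $i$ is emitted by $a$ at time $s_i$, enters the IR at $A_i$, and is released at $E_i$. For packets $j\le i$ of the same flow, let $W(j,i)$ be the total length of the packets of that flow with indices in $[j,i]$. The IR is defined [4] by $E_0=-\infty$ and

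$$E_i=\max\left\{A_i,\;E_{i-1},\;\max_{j<i,\ j\in f}\left(E_j+\frac{W(j,i)-\beta_f}{\rho_f}\right)\right\},\tag{1}$$

where $f$ is the flow of packet $i$.

**Worst case.** A trajectory is *acceptable* if it meets the constraints above. The *worst-case delay* is the supremum of $E_i-s_i$ over all packets and all acceptable trajectories. The IR is *stable* if this supremum is finite.

As with the tightness and instability results of [1], exactness refers to this model. Further information, such as link rates, can exclude some trajectories. Our upper bounds then remain valid.

## 5 Exact Output Arrival Curve of a PEF

Define the *delay set* $\Delta=\bigcup_P[d_P,D_P]$. Let $[\lambda_1,\Lambda_1],\dots,[\lambda_K,\Lambda_K]$ be its connected components, in increasing order.

**Theorem 1 (Smallest output arrival curve).** Let a flow be $\alpha$-constrained at $a$. Define $\alpha^*(0)=0$ and, for $t>0$,

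$$\alpha^*(t)=\min_{0=k_0<k_1<\dots<k_m=K}\ \sum_{j=1}^{m}\alpha\big(t+\Lambda_{k_j}-\lambda_{k_{j-1}+1}\big),\tag{2}$$

where the minimum is also over $m$. Then:

1. $\alpha^*$ is an arrival curve for the flow at the output of the PEF.
2. If there is no minimum packet length, then for every $t>0$, $\alpha^*(t)$ is the supremum over acceptable trajectories of the data that leave the PEF in an interval $[s,s+t)$.
3. If all values of $\alpha$ are multiples of $L$, this supremum is attained with packets of length $L$.

The upper bound covers the possible emission times by intervals. For the lower bound, a source emits greedily at those times only, and its total volume equals the cost of such a cover. The proof is in Appendix A.1.

**Corollary 1 (Leaky-bucket flows).** Let $\alpha=\gamma_{r,b}$, and let $g_k=\lambda_{k+1}-\Lambda_k$ be the gaps of $\Delta$. For $t>0$,

$$\alpha^*(t)=b+r(t+D-d)-\sum_{k=1}^{K-1}\big|r(g_k-t)-b\big|^+=r\cdot\operatorname{Leb}\big(\Delta+[0,\,t+b/r]\big),$$

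where Leb is the Lebesgue measure and the sum of sets is the Minkowski sum.

Appendix A.2 proves the corollary and shows how to compute the curve without enumerating the paths.

**Application to the Toy Example.** With the third path of Section 2.1, we obtain $\alpha^*(t)=\min(6+3t,\ 10+2t,\ 22+t)$. The middle segment is missing from the curve of [1].

**Remark.** The gain can be exponential. Place $k$ stages in series, each made of two parallel edges with constant delays $0$ and $M$, followed by a PEF. Assume $rM\ge 2^kb$.

Apply [1, Thm. 1] stage by stage. Every term that comes from an upstream vertex has burst at least $b+rM$. The burst bound therefore doubles at each stage and ends at $2^kb$. In contrast, $\Delta=\{0,M,\dots,kM\}$, so the exact burst is $(k+1)b$.

## 6 Analysis of the Interleaved Regulator Placed after the PEFs

From now on, the graph has at least two paths. Define its *overtaking range*

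$$R=\max\big\{D_{P'}(v)-d_P(v)\ :\ \text{the paths } P,P' \text{ enter the vertex } v \text{ by different edges}\big\}.\tag{3}$$

For parallel paths, $R=\max_{i\ne j}(D_i-d_j)$.

**Lemma 1 (Bound on overtaking).** We have $0\le R\le D-d$. In every acceptable trajectory, $j\le i$ implies $s_j\le s_i+R$.

The proof is in Appendix A.3.

### 6.1 Exact Threshold and Exact Delay for Rate-Matched Regulators

We call the IR *rate-matched* if $\rho_f=r_f$ for every flow. The *margin* of flow $f$ is then $\mu_f=(\beta_f-b_f)/r_f$. The configuration of [1, Thm. 4] is rate-matched, with all margins equal to zero.

**Theorem 2 (Stability threshold and worst-case delay).** Consider a rate-matched IR with $q\ge2$ flows, numbered so that $\mu_1\le\mu_2\le\dots\le\mu_q$.

1. If $\mu_1+\mu_2\ge 2R$, the worst-case delay is exactly $D+|R-\mu_1|^+$.
2. If $\mu_1+\mu_2<2R$, there is an acceptable trajectory with unbounded delays.

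The lower bounds in both items hold with any prescribed packet lengths $\ell_f\in(0,b_f]$, and with every data unit delivered.

The proof, in Appendix A.4, expands (1) into a chain of waits. Each wait caused by flow $f$ adds at most $R-\mu_f$ to the delay. Consecutive waits can be taken to belong to different flows, so only sums of two margins matter. Alternating runs of flows 1 and 2 make all these estimates tight together.

With a single flow, the same proof gives the upper bound $D+|R-\mu_1|^+$ without any condition. At zero margin this is $D+R$, which refines the bound $2D-d$ of [1, Thm. 3] in our model.

**Application to the Toy Example.** Here $R=D=7$, so a common shaping burst must be at least 8.

Now add a shared FIFO edge with delays in $[0,10]$. If it follows the merge point, then $R$ is still 7 and a shaping burst of 8 still suffices. If it precedes the split, then $R=17$ and the common burst must be at least 18. The two graphs have the same delay set, so the output arrival curve alone does not determine stability.

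### 6.2 Instability with Two Flows, without Reordering inside a Flow

At zero margins, Theorem 2 gives instability whenever $R>0$. The trajectory of [1, Thm. 4] has the further property that each flow stays in order. This can also be achieved with two flows.

**Theorem 3 (Two flows suffice).** Consider two parallel paths such that $d_1,D_1,d_2,D_2$ are not all equal. Let the IR process $q\ge2$ flows, each shaped with its own source curve $\gamma_{r_f,b_f}$. For any packet lengths $\ell_f\in(0,b_f]$, there is an acceptable trajectory in which:

1. each path has a constant delay, and packets from different paths never arrive simultaneously;
2. every data unit is delivered, and each flow reaches the IR in its order of emission;
3. every flow has unbounded delay within the IR.

The proof is in Appendix A.5. As in [1], any additional paths can drop all their packets. The value 2 is optimal, because a single flow has bounded delay [1, Thm. 3].

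### 6.3 Arbitrary Shaping Rates on Two Parallel Paths

A designer may prefer a rule that configures each flow independently of the others. For two parallel paths, we find the weakest such rule. Define

$$\kappa_{r,b}=\min\big(\gamma_{2r,2b},\ \gamma_{r,b+rR}\big).$$

**Theorem 4 (Stability for every number of flows).** Let the section consist of two parallel paths.

1. If $\gamma_{\rho_f,\beta_f}\ge\kappa_{r_f,b_f}$ for every flow, the worst-case delay is at most $(D_1+D_2+R)/2$, whatever the number of flows.
2. Assume that $\gamma_{\rho,\beta}(t)<\kappa_{r,b}(t)$ for some $t>0$, and that there is no minimum packet length. Then an IR with $q\ge1+(R+b/r)/t$ flows, each with source curve $\gamma_{r,b}$ and shaping curve $\gamma_{\rho,\beta}$, is unstable.

For Item 1, we build a virtual schedule that follows the order of the IR queue and in which every flow is $\kappa_{r_f,b_f}$-constrained. We then compare the IR with this schedule, much as Le Boudec compares it with a damper in [4]. The proof is in Appendix A.6.

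Doubling both the rate and the burst, as suggested in [3], is therefore always safe on two parallel FIFO paths, whatever their jitter. If $R>0$ and packets have no minimum length, no increase of the rate alone is safe for every number of flows, because $\kappa_{r,b}(0^+)>b$.

## 7 Comparison of Regulator Configurations

The table applies the results to the two-path toy example, with all flows $\gamma_{1,1}$-constrained at the source.

| Shaping curves | Flows | Worst-case delay | Source |
|---|---|---|---|
| All $\gamma_{1,1}$ | $q\ge2$ | Unbounded | Theorem 3 |
| One $\gamma_{1,7}$, the others $\gamma_{1,8}$ | $q\ge2$ | Unbounded | Theorem 2 |
| All $\gamma_{1,8}$ | $q\ge2$ | Exactly 7 | Theorem 2 |
| One $\gamma_{1,1}$, the others $\gamma_{1,15}$ | $q\ge2$ | Exactly 14 | Theorem 2 |
| All $\gamma_{2,1}$, no minimum packet length | $q\ge3$ | Unbounded | Theorem 4, $t=4$ |
| All $\gamma_{2,2}$ | Any | At most 7.5 | Theorem 4 |

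In the last row, each flow can reach the IR with a burst of 4. The IR halves this burst and adds at most 0.5 to the worst-case delay.

## 8 Conclusion

For acyclic redundant sections made of FIFO elements with known delay intervals, two objects govern the worst case. The delay set $\Delta$ determines the output arrival curve. The overtaking range $R$ determines the stability and the delay penalty of a rate-matched IR. In a stable rate-matched IR, at most one flow can have a margin below $R$, and every other flow must make up its deficit.

For shaping rates above the source rates, we have settled stability only on two parallel paths and uniformly in the number of flows. We do not determine the threshold for a given finite set of such flows.

## References

[1] L. Thomas, A. Mifdaoui, and J.-Y. Le Boudec, "Worst-case delay bounds in time-sensitive networks with packet replication and elimination," *IEEE/ACM Trans. Netw.*, 2022. arXiv:2110.05808.

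[2] L. Thomas and J.-Y. Le Boudec, "Network-calculus service curves of the interleaved regulator," *Performance Evaluation*, 2024. arXiv:2305.18036.

[3] T. Lübeck, P. Meyer, T. Häckel, F. Korf, and T. C. Schmidt, "Asynchronous traffic shaping and redundancy: Avoiding unbounded latencies in in-car networks," *IEEE VNC*, 2025. arXiv:2504.01946.

[4] J.-Y. Le Boudec, "A theory of traffic regulators for deterministic networks with application to interleaved regulators," *IEEE/ACM Trans. Netw.*, 2018. arXiv:1801.08477.

[5] J. Specht and S. Samii, "Urgency-based scheduler for time-sensitive switched Ethernet networks," *ECRTS*, 2016.

[6] M. Boyer, "Equivalence between the urgency based shaper and asynchronous traffic shaping in time sensitive networking," *Leibniz Trans. Embedded Systems*, vol. 9, no. 1, 2024.

[7] L. Thomas and J.-Y. Le Boudec, "On time synchronization issues in time-sensitive networks with regulators and nonideal clocks," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020. arXiv:2002.04269.

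[8] Y. Jiang, "Some properties of length rate quotient shapers," arXiv:2107.05021, 2021.

[9] L. Maile, D. Voitlein, K.-S. Hielscher, and R. German, "Ensuring reliable and predictable behavior of IEEE 802.1CB frame replication and elimination," *IEEE ICC*, 2022.

[10] J.-Y. Le Boudec and P. Thiran, *Network Calculus*, Springer, 2001.

[11] E. Mohammadpour and J.-Y. Le Boudec, "On packet reordering in time-sensitive networks," arXiv:2008.03075, 2020.

## Appendix A: Proofs

A data unit *takes* path $P$ if the copy that leaves $n$ traveled along $P$. In all our constructions, each data unit is assigned one path, and its copies on the other edges are lost. The positions of intermediate PEFs are therefore irrelevant. The origin of time is arbitrary.

### A.1 Proof of Theorem 1

**Upper bound.** Fix a partition in (2). The delay of each delivered data unit lies in one of the intervals $[\lambda_{k_{j-1}+1},\Lambda_{k_j}]$. If the data unit leaves during $[s,s+t)$, it was emitted during

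$$[\,s-\Lambda_{k_j},\ s+t-\lambda_{k_{j-1}+1}).$$

Each data unit leaves at most once. Summing the constraints on these intervals proves Item 1.

**A greedy source.** Fix $t>0$ and let $U=\bigcup_k[-\Lambda_k,\,t-\lambda_k)$. Write its connected components as $[u_1,u_1'),\dots,[u_p,u_p')$, in increasing order, and put $u_{p+1}=+\infty$. Define $F(x)=0$ for $x\le u_1$, and successively for $j=1,\dots,p$,

$$F(x)=\begin{cases}\min_{i\le j}\{F(u_i)+\alpha(x-u_i)\}, & u_j<x\le u_j',\\[2pt] F(u_j'), & u_j'<x\le u_{j+1}.\end{cases}$$

The function $F$ is left-continuous. It is also wide-sense increasing. Indeed, it is so on each piece, and on $(u_j,u_j']$ each term of the minimum is at least $F(u_j)$. This is clear for $i=j$. For $i<j$, the term is at least $F(u_i)+\alpha(u'_{j-1}-u_i)\ge F(u'_{j-1})=F(u_j)$.

By construction and monotonicity of $\alpha$,

$$F(y)\le F(u_i)+\alpha(y-u_i)\quad\text{for all } i\le p \text{ and } y\ge u_i.\tag{4}$$

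We claim that $F(y)-F(x)\le\alpha(y-x)$ for all $x<y$. There are two cases.

- Suppose $x\in(u_j,u_j']$. Then $F(x)=F(u_i)+\alpha(x-u_i)$ for some $i\le j$. The claim follows from (4) and subadditivity.
- Otherwise, either $F(y)=F(x)$, or there is a $j$ with $x\le u_j<y$ and $F(x)=F(u_j)$. The claim follows from (4).

Now expand $F(u_p')$ by repeatedly choosing a minimizing index and using $F(u_i)=F(u'_{i-1})$. This gives a sum of terms $\alpha(u_j'-u_i)$ over a partition of the components of $U$ into consecutive groups.

Both endpoints of $[-\Lambda_k,t-\lambda_k)$ decrease with $k$. Hence each group comes from a block of consecutive indices $k,\dots,k'$, and its span $u_j'-u_i$ equals $t+\Lambda_{k'}-\lambda_k$. The sum is thus one of those in (2), and $F(u_p')\ge\alpha^*(t)$.

**Packets.** If the values of $\alpha$ are multiples of $L$, so are those of $F$. Then $F$ is the cumulative function of finitely many packets of length $L$.

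In general, take $\theta\in(0,1)$ and $0<\ell\le(1-\theta)\alpha(0^+)$, and let $\tilde F=\ell\lceil\theta F/\ell\rceil$. This function is left-continuous and wide-sense increasing. For $x<y$,

$$\tilde F(y)-\tilde F(x)\le\theta\alpha(y-x)+\ell\le\alpha(y-x).$$

It describes finitely many packets of length $\ell$, with total volume at least $\theta\alpha^*(t)$.

In both cases the cumulative function vanishes up to $u_1$ and is constant on each $[u_j',u_{j+1}]$. All packets are therefore emitted in $U$.

**FIFO delivery.** For a vertex $w$, let $U_w$ be the set of times $x$ such that $x+\delta\in[0,t)$ for some admissible delay $\delta$ from $w$ to $n$. Then $U_a=U$ and $U_n=[0,t)$. Each $U_w$ is a finite union of intervals that are closed on the left.

Suppose a packet is at $w\ne n$ at a time $x\in U_w$. There is an edge $e=(w,w')$ such that $[x+d_e,x+D_e]$ meets $U_{w'}$. Send the packet along $e$, and let it exit at

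$$\min\big(U_{w'}\cap[x+d_e,\infty)\big).$$

Its delay is in $[d_e,D_e]$. The exit time is a wide-sense increasing function of $x$, so the edge can be kept FIFO. All packets leave $n$ during $[0,t)$. This proves Item 3, and letting $\theta\to1$ proves Item 2. ∎

### A.2 Proof of Corollary 1

The partition with one block has cost $b+r(t+D-d)$. A cut at the $k$-th gap changes the cost by $b+rt-rg_k$, independently of the other cuts. The minimum makes exactly the cuts for which this change is negative, which gives the first expression.

For $h\ge0$, we have $\operatorname{Leb}(\Delta+[0,h])=D-d+h-\sum_k|g_k-h|^+$. Taking $h=t+b/r$ gives the second expression. ∎

To compute the curve, it suffices to know $\Delta+[0,b/r]$. Start with $[0,b/r]$ at $a$ and traverse the graph in topological order, adding $[d_e,D_e]$ along each edge and taking unions at the vertices. Each set obtained has span at most $D-d+b/r$, and its components have length at least $b/r$. It therefore has at most $1+r(D-d)/b$ components.

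### A.3 Proof of Lemma 1

Exchanging $P$ and $P'$ in (3) gives two values whose sum is non-negative, so $R\ge0$. Continuing both paths from $v$ along a common route to $n$ gives $R\le D-d$.

Let $j<i$, and let the packets $j$ and $i$ take the paths $P$ and $P'$, respectively. If $P=P'$, the FIFO property gives $s_j\le s_i$.

Otherwise, let $v$ be the first vertex of the longest common suffix of $P$ and $P'$, possibly $v=n$. The paths enter $v$ by different edges. The suffix is FIFO, so $j$ is ahead of $i$ at $v$. Hence $s_j+d_P(v)\le s_i+D_{P'}(v)$, which gives $s_j\le s_i+R$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Upper Bound

Fix a packet $i$. Expand $E_i$ by repeatedly choosing a maximizing term in (1), until an arrival time is chosen. We obtain indices

$$h\le j_1<i_1\le j_2<i_2\le\dots\le j_m<i_m\le i$$

and flows $f_1,\dots,f_m$, with $j_k$ and $i_k$ in $f_k$, such that

$$E_i\le A_h+\sum_{k=1}^m\frac{W(j_k,i_k)-\beta_{f_k}}{r_{f_k}}.\tag{5}$$

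If $m=0$, then $E_i\le A_i\le s_i+D$. Assume now that $m\ge1$.

Suppose $f_k=f_{k+1}=f$. The blocks $[j_k,i_k]$ and $[j_{k+1},i_{k+1}]$ share at most one packet, whose length is at most $\beta_f$. Thus

$$W(j_k,i_{k+1})-\beta_f\ge\big(W(j_k,i_k)-\beta_f\big)+\big(W(j_{k+1},i_{k+1})-\beta_f\big).$$

Merging the two blocks preserves (5). We can therefore assume that $f_k\ne f_{k+1}$ for all $k$.

Let $x_k$ and $y_k$ be the earliest and the latest emission times of the packets of $f_k$ in the $k$-th block. The source constraint gives

$$\frac{W(j_k,i_k)-\beta_{f_k}}{r_{f_k}}\le y_k-x_k-\mu_{f_k}.$$

Packet $h$ arrives no later than any packet of the first block, so $A_h\le x_1+D$. Lemma 1 gives $y_k\le x_{k+1}+R$ for $k<m$, and $y_m\le s_i+R$. Substituting in (5) yields

$$E_i-s_i\le D+\sum_{k=1}^m(R-\mu_{f_k}).$$

If $\mu_1+\mu_2\ge2R$, any two consecutive terms have a non-positive sum. Pairing the terms leaves at most one, which is at most $R-\mu_1$. Hence $E_i-s_i\le D+|R-\mu_1|^+$. With a single flow, merging leaves $m=1$, and the same bound follows.

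#### A.4.2 Lower Bounds

**Runs.** A *run* of flow $f$ starting at $x$ consists of $M$ packets of length $\ell_f$. The $h$-th packet is emitted at $x+|h\ell_f-b_f|^+/r_f$. We choose $M$ large enough that the duration $T=(M\ell_f-b_f)/r_f$ satisfies

$$T>4D+\max_g b_g/r_g.\tag{6}$$

The volume of the run is $b_f+r_fT$. The run is $\gamma_{r_f,b_f}$-constrained, because for $h\le h'$,

$$b_f+|h'\ell_f-b_f|^+-|h\ell_f-b_f|^+\ \ge\ h'\ell_f-(h-1)\ell_f.$$

A sequence of $\gamma_{r,b}$-constrained patterns separated by idle gaps of at least $b/r$ is also $\gamma_{r,b}$-constrained, since each gap pays for one additional burst.

**Choice of the paths.** Take $P$, $P'$ and $v$ that attain (3). We can assume that $P$ and $P'$ coincide after $v$. For every vertex $w$ that is common to $P$ and $P'$ and strictly precedes $v$, we have

$$D_{P'}(w)-d_P(w)\le R.\tag{7}$$

To see this, let $Q$ and $Q'$ be the portions of $P$ and $P'$ from $w$ to $v$, and let $c$ be the left-hand side of (7). Then $R=c+D_{Q'}-d_Q$. Exchanging the two portions gives another admissible pair in (3), so $R\ge c+D_Q-d_{Q'}$. Adding the two relations gives $2R\ge2c$.

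Finally, take a path $P''$ with $D_{P''}=D$.

**Traffic generation.** Runs $k=1,2,\dots$ belong alternately to flows 1 and 2, starting with flow 1. Denote the flow of run $k$ by $f_k$. The other flows are silent. Run $k$ is emitted during $[x_k,y_k]$ and has duration $T_k$, where

$$x_1=0,\qquad x_{k+1}=y_k-R.$$

The gap between runs $k$ and $k+2$ is $T_{k+1}-2R$. By (6) and $R\le D$, both flows respect their source curves.

The *first half* of run $k$ consists of the packets emitted before $x_k+T_k/2$. It takes $P''$ if $k=1$, and $P'$ if $k\ge2$. The *second half* takes $P$. The first packet of each run is *marked*.

**Behavior of the edges.** On edge $e$, the nominal exit time of a packet is its entry time plus $D_e$ if it is marked, and plus $d_e$ otherwise. Its actual exit time is the largest nominal exit time among itself and its predecessors on $e$.

This rule is FIFO and gives delays in $[d_e,D_e]$. Marked packets have delay exactly $D_e$. At $v$, ties are resolved in favor of the incoming edge of $P$.

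**The runs enter the IR one after the other.** By (6), $T_k/2>R+D$ for every $k$. Hence the first half of run $k$ has left the section before $x_{k+1}$. Similarly, the second half of run $k+1$ is emitted after $y_k+D$, when all of run $k$ has left. It remains to compare the second half of run $k$ with the first half of run $k+1$.

The first half of run $k+1$ follows its marked packet along $P'$. It therefore reaches $v$ no earlier than

$$x_{k+1}+D_{P'}(v)=y_k+d_P(v).$$

Now take a packet in the second half of run $k$. We show by induction that it reaches each vertex $w$ of $P$, up to and including $v$, by time $y_k+d_P(w)$. This holds at $a$. Let $e$ be the edge by which $P$ enters $w$. We bound the nominal exit times that determine the exit of our packet from $e$.

- The packet itself and its unmarked predecessors have nominal exit times at most $y_k+d_P(w)$, by the induction hypothesis.
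- The marked packet of a run $j\le k$ has left the section by $x_k+D<y_k$.
- The marked packet of a run $j\ge k+2$ is emitted after $y_k+D$, so it is not a predecessor.
- If the marked packet of run $k+1$ uses $e$, then $e$ belongs to both paths, so $w\ne v$. By (7), that packet exits at $y_k-R+D_{P'}(w)\le y_k+d_P(w)$.

This completes the induction. With the rule for ties, the second half of run $k$ is ahead of the first half of run $k+1$ at $v$. The common suffix preserves this order.

**Output of the IR.** Let $Z_k$ be the earliest release time of a packet of run $k$. No packet of run 1 arrives before time $D$: its first half follows a marked packet along $P''$, and its second half is emitted after $D$. Thus $Z_1\ge D$.

Apply (1) to the first and last packets of run $k$ in the IR queue. Since run $k+1$ is behind them,

$$Z_{k+1}\ge Z_k+T_k-\mu_{f_k}.\tag{8}$$

The marked packet of run $k+1$ is emitted at $\sum_{j\le k}(T_j-R)$ and released no earlier than $Z_{k+1}$. For every $k\ge0$, its delay is therefore at least

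$$D+\sum_{j=1}^k(R-\mu_{f_j}).$$

The cases $k=0$ and $k=1$ give the lower bound $D+|R-\mu_1|^+$, which completes Item 1. If $\mu_1+\mu_2<2R$, the expression tends to infinity, which proves Item 2. ∎

### A.5 Proof of Theorem 3

The four bounds are not all equal, so the paths can be given distinct constant delays $\delta$ and $\delta+\varepsilon$, with $0<\varepsilon\le D$. Call them the fast path and the slow path. Define

$$p_f=\ell_f/r_f,\qquad\theta_f=|\varepsilon-p_f/2|^+,\qquad\eta=\tfrac12\min\big(\varepsilon,\ \min_f p_f/2\big).$$

Then $\varepsilon-\theta_f\ge2\eta>0$ for every flow.

**Traffic generation.** Assign runs, as defined in Appendix A.4.2, to the $q$ flows in cyclic order. Run $k$ belongs to $f_k$ and starts at $x_k$. Postpone its last packet by $\theta_{f_k}$, so that this packet is emitted at $y_k=x_k+T_k+\theta_{f_k}$. Set $x_{k+1}=y_k-\varepsilon+\eta$.

Postponing the last packet preserves the constraint within a run. The gap from run $k$ to the next run of the same flow is at least $x_{k+2}-y_k\ge T_{k+1}-2\varepsilon$. By (6), every flow respects its source curve.

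**Order at the IR.** The last packet of each run takes the fast path, and all other packets take the slow path.

Consider run $k$, with $f=f_k$. Its last two packets are emitted $p_f+\theta_f$ apart. They therefore arrive in order, separated by $p_f+\theta_f-\varepsilon\ge p_f/2$. The last packet arrives at $y_k+\delta$, and the first packet of the next run arrives at $y_k+\delta+\eta$. Thus the runs enter the IR one after the other, each in its order of emission. This proves Items 1 and 2.

**Output of the IR.** All margins are zero, so the argument for (8) gives $Z_{k+1}\ge Z_k+T_k$. Meanwhile, $x_{k+1}\le x_k+T_k-\eta$. The first packet of run $k$ enters the IR at $x_k+\delta+\varepsilon$, so it waits there for at least $(k-1)\eta$. Every flow has infinitely many runs, which proves Item 3. ∎

### A.6 Proof of Theorem 4

**Item 1.** For each path $p\in\{1,2\}$ and each packet $i$, define

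$$z_p(i)=\max\Big(\{A_i-D_p\}\cup\{s_h:\ h\le i,\ h\text{ takes path }p\}\Big),\qquad V_i=\frac{z_1(i)+z_2(i)}2.$$

These sequences are wide-sense increasing in $i$, and $A_i-D_p\le z_p(i)\le A_i-d_p$. Consequently,

$$|z_1(i)-z_2(i)|\le R\qquad\text{and}\qquad A_i\le V_i+C,\quad\text{where } C=\frac{D_1+D_2}2.$$

Suppose that $j\le h\le i$ and that packet $h$ takes path $p$. Then $s_h\le z_p(i)$ by definition. Moreover, $s_h\ge A_h-D_p\ge A_j-D_p$. As the path is FIFO, $s_h$ is also at least the emission time of every earlier packet that takes $p$. Hence

$$s_h\in[z_p(j),z_p(i)]\subset[V_j-R/2,\ V_i+R/2].\tag{9}$$

Let $j<i$ be packets of flow $f$, and put $\tau=V_i-V_j$. Apply the source constraint to the two intervals $[z_p(j),z_p(i)]$, whose lengths sum to $2\tau$. Apply it also to the larger interval in (9). We obtain

$$W(j,i)\le\min\big(2b_f+2r_f\tau,\ b_f+r_fR+r_f\tau\big)\le\beta_f+\rho_f\tau.$$

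The last inequality is the hypothesis, extended to $\tau=0$ by continuity.

By induction on $i$, each term in (1) is now at most $V_i+C$, so $E_i\le V_i+C$. Taking $j=h=i$ in (9) gives $V_i\le s_i+R/2$. Therefore $E_i-s_i\le(D_1+D_2+R)/2$.

**Item 2.** By the definition of $R$, the two paths can be given constant delays $\delta$ and $\delta+R$. For these delays, Corollary 1 gives $\alpha^*=\kappa_{r,b}$.

By Theorem 1, there is a finite $\gamma_{r,b}$-constrained pattern of packets, with volume $W>\beta+\rho t$, that leaves the PEF entirely during $[0,t)$. It is emitted within $[-\delta-R,\,t-\delta)$. It has at least two packets, because $W>b$.

For $k=0,1,\dots$, shift this pattern by $kt$, and assign the copies to the $q$ flows in cyclic order. Successive copies of one flow are separated by at least $qt-(t+R)\ge b/r$. Every flow thus respects its source curve. The paths are FIFO because their delays are constant.

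Copy $k$ enters the IR during $[kt,(k+1)t)$, so the copies enter one after the other. Let $Z_k$ be the earliest release time in copy $k$. By (1),

$$Z_{k+1}\ge Z_k+\frac{W-\beta}{\rho},\qquad\text{and}\qquad\frac{W-\beta}{\rho}>t.$$

Hence $Z_k-(k+1)t$ tends to infinity, and the delays are unbounded. ∎
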